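# Causal Emergence Is Undecidable for Independent Copies of a Linear Stochastic Iteration System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coarse-grained system can carry more effective information per dimension than the system it comes from. This effect is called causal emergence. Liu, Yuan and Zhang developed its theory for linear iteration systems with Gaussian noise. They left open the optimum over coarse-graining matrices with orthonormal rows when the dynamics and the noise have different eigenvectors. We prove that there is no general solution once independent copies may be coarse-grained together: it is undecidable whether some number of copies of a given stable, well-conditioned rational system exhibits causal emergence. This holds for their measure with orthonormal rows. It also holds for exact mutual information under a standard Gaussian intervention, where we allow all linear coarse-grainings and all continuous nonlinear ones with exactly closed macro dynamics. Undecidability persists with either a constant gap or a fixed system dimension. For a single copy the problem is NP-hard. The results follow from one theorem, which converts any system of polynomial matrix equations in contractions into a question about causal emergence.

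*Keywords:* Causal Emergence, Effective Information, Linear Stochastic Iteration System, Coarse-graining, Undecidability.

## 1 Introduction

The macroscopic laws of a complex system are often more reliable than the laws of its parts. Effective information [2], information decomposition [3] and dynamical independence [4] give quantitative accounts of such emergence. We follow the first account, in which causal emergence occurs when coarse-graining increases effective information. Its basic problem is to tell from the microscopic dynamics whether a suitable coarse-graining exists.

Neural networks can search for coarse-grainings [5], but they cannot certify that a search has succeeded. To supply a ground truth, Liu, Yuan and Zhang [1] studied the systems $x_{t+1}=Ax_t+\varepsilon_t$ with Gaussian noise of covariance $\Sigma$. For coarse-graining matrices with orthonormal rows, they gave the optimum when $A$ and $\Sigma$ share their eigenvectors, and left the general case open [1, Section 5.1]. Later work proposed an expression in the singular values of $A^T\Sigma^{-1}A$ [6]. The aim of both papers is to compute causal emergence from $(A,\Sigma)$ alone.

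We show that this aim cannot be reached in general, in the settings defined in Section 2. Deciding whether one system exhibits causal emergence is NP-hard. A system without emergence can acquire it when several independent copies are coarse-grained together, and whether this ever happens is undecidable. In our positive instances, the coarse-graining is linear and its macro dynamics is exact. In our negative instances, mutual information per dimension is not increased by any linear map, nor by any continuous nonlinear map with exact macro dynamics.

Undecidable macroscopic properties are known for infinite interacting lattices [7, 8]. Here the copies do not interact, and each has an explicit solution. The difficulty lies entirely in choosing the macro variables.

Our source of undecidability is $\mathrm{MIP}^*=\mathrm{RE}$ [9], in the graph-colouring form of Culf and Mastel [10]. We also use quantum expanders [12] and the I-MMSE identity [14]. Keeping a size fixed by moving the input into numerical parameters is an idea from [8, 11]. The polynomial algebras in Appendix B are closely related to the Laplacian algebras of Mendes and Radeschi [13].

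## 2 Basic Notions and Problem Formulation

### 2.1 Linear stochastic iteration systems and their copies

A system $(A,\Sigma)$ of dimension $n$ evolves by
$$x_{t+1}=Ax_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma),$$
with $A$ invertible, $\Sigma$ positive definite and independent noises. Its $N$ independent copies form the system $(A\otimes I_N,\Sigma\otimes I_N)$ on $\mathbb R^n\otimes\mathbb R^N$. We usually write $B$ for $B\otimes I_N$. The normalized trace $\overline{\operatorname{tr}}$ is unaffected by this convention.

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A contraction has operator norm at most one. Projections are orthogonal, and $P^\perp=I-P$.

### 2.2 Coarse-graining and macro dynamics

A coarse-graining is a map $\phi:\mathbb R^{nN}\to\mathbb R^k$ with $1\le k<nN$. A linear one is $\phi(x)=Wx$ with $W$ of rank $k$. It is *orthonormal* if $WW^T=I_k$.

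**Definition 2.1** (Closure). The map $\phi$ is *closed* if there is a Markov kernel $\mathcal K$ on $\mathbb R^k$ such that $\phi(Ax+\varepsilon)$ has law $\mathcal K(\phi(x),\cdot)$ for every $x$. It is *admissible* if it is linear, or if it is continuous and closed.

For linear maps, closure is the condition $WA=A_MW$ used in [1] to derive the macro dynamics.

### 2.3 Effective information and causal emergence

For orthonormal $W$, the degree of causal emergence in [1] is
$$\Delta\mathcal J(W)=\frac1k\ln\frac{|\det WAW^T|}{\det(W\Sigma W^T)^{1/2}}-\frac1n\ln\frac{|\det A|}{\det(\Sigma)^{1/2}},$$
where the last term refers to one copy. This expression comes from a small-noise approximation. We also use exact mutual information under the intervention $x_t\sim\mathcal N(0,I)$:
$$\Delta\mathcal I(\phi)=\frac1k I\big(\phi(x_t);\phi(x_{t+1})\big)-\frac1{nN}I(x_t;x_{t+1}).$$

Some restriction on nonlinear maps is necessary. A continuous scalar function that nearly labels the cells of a fine grid retains almost all the information, and so makes $\Delta\mathcal I$ positive for any system with $nN\ge2$.

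**Definition 2.2.** The $N$ copies are *emergent with margin $c>0$* if some closed orthonormal $W$ has $\Delta\mathcal J(W)\ge c$ and $\Delta\mathcal I(W)\ge c$. They are *non-emergent* if $\Delta\mathcal J(W)\le0$ for every orthonormal $W$ and $\Delta\mathcal I(\phi)\le0$ for every admissible $\phi$.

A *criterion* is one of the two measures together with a class of coarse-grainings. The class must contain the closed orthonormal maps. It must consist of orthonormal maps for $\Delta\mathcal J$, and of admissible maps for $\Delta\mathcal I$. Causal emergence *occurs* if the measure is positive somewhere on the class.

The two cases of Definition 2.2 are separated by every criterion. We write $\Delta^*(A,\Sigma)$ for the supremum of the measure over the class and over $N$. Keeping one of two copies shows that $\Delta^*\ge0$.

## 3 Causal emergence and matrix equations

### 3.1 Matrix equations

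**Definition 3.1.** An *equation system* $\mathcal S$ consists of rational $m\times m$ contractions $C_i$, unknowns $X_i$, and finitely many expressions $r_j$. Each expression is a signed sum of products of the letters $C_i,X_i,X_i^T$.

The *shape* of $\mathcal S$ is the list of expressions, with $m$ and the values of the $C_i$ forgotten. Its *length* $s\ge2$ is the total number of letters. Its *defect* is
$$\operatorname{def}_N(\mathcal S)=\min\frac1{mN}\sum_j\|r_j\|_F^2,$$
where the minimum is over contractions $X_i$ on $\mathbb R^m\otimes\mathbb R^N$.

The notation $O(\cdot)$ hides factors bounded by a fixed power of $s$. These factors never depend on $m$, $N$, the $C_i$, or the integer parameter $\lambda$ below. We require $\lambda\ge s^\kappa$, with an absolute constant $\kappa$ large enough to absorb them.

### 3.2 Bounds related to causal emergence

Call a projection *trivial* if it has the form $I\otimes P_0$, with $P_0$ acting on $\mathbb R^N$. Up to a rotation of the copies, such a projection only discards whole copies. Put
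$$d(\Pi)=\min_{P\text{ trivial}}\|\Pi-P\|_F,\qquad \delta(\Pi)=\|\Pi^\perp A^T\Pi\|_F.$$
An orthonormal $W$ is closed exactly when $\delta(W^TW)=0$.

Trivial projections always have zero emergence. To determine the sign of the optimum, we must therefore bound errors by $d(\Pi)^2$, not by the dimension.

**Lemma 3.1.** From $\mathcal S$ and $\lambda\ge s^\kappa$ one can compute rational $n\times n$ matrices $A$ and $M$, where $n/m$ depends only on the shape. The computation takes polynomial time when $m=1$. The matrix $M$ is a symmetric traceless contraction. With $\nu=\lambda^{-12}$ and $\Gamma=I-\nu^2M$, the following hold.

1. The singular values of $A$ lie in $[0.9,0.99]$. Its eigenvalues are odd primes divided by one common power of two. The identity is a linear combination of the matrices $A^j\Gamma(A^T)^j$, $j\ge0$.
2. If $\operatorname{def}_N\le1/(2\lambda)$, some projection $\Pi$ on $\mathbb R^{nN}$ has $\delta(\Pi)=0$ and $\operatorname{tr}(M\Pi)\ge\nu nN$.
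3. If $\operatorname{def}_r\ge\lambda^{-1/2}$ for all $r\le N$, every projection $\Pi$ on $\mathbb R^{nN}$ satisfies
$$\operatorname{tr}(M\Pi)\le-\nu\,d(\Pi)^2+\nu^{-1}\delta(\Pi)^2.$$

The proof is in Appendix A. From now on,
$$\Sigma=A\Gamma A^T,\qquad\text{so that}\qquad x_{t+1}=A(x_t+\xi_t),\quad\xi_t\sim\mathcal N(0,\Gamma).$$
For a projection $\Pi=W^TW$ with $WW^T=I_k$, and for $u\ge0$, define
$$\beta_u(\Pi)=\operatorname{tr}\big(W(\Gamma+uI)W^T\big)^{-1}-k\,\overline{\operatorname{tr}}(\Gamma+uI)^{-1}.$$

**Lemma 3.2.** The projection in Lemma 3.1(2) satisfies $(1+u)^2\beta_u(\Pi)\ge\nu^3nN/2$. Under the hypothesis of Lemma 3.1(3), every projection satisfies $(1+u)^2\beta_u(\Pi)\le\nu\,\delta(\Pi)^2$.

*Proof.* Expand both inverses in powers of $\nu^2M/(1+u)$. Lemma A.1(3) bounds the terms of order at least two and gives
$$(1+u)^2\beta_u(\Pi)=\nu^2\operatorname{tr}(M\Pi)+O\big(\nu^4d(\Pi)^2\big).$$
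Apply Lemma 3.1, using $d(\Pi)^2\le nN$ in the first case. ∎

The next lemma, proved in Appendix B, transfers the upper bound to nonlinear maps.

**Lemma 3.3.** Under the hypothesis of Lemma 3.1(3), every continuous closed coarse-graining of $N$ copies has $\Delta\mathcal I\le0$.

### 3.3 The realization theorem

**Theorem 3.1.** From an equation system $\mathcal S$ of length $s$ and an integer $\lambda\ge s^\kappa$, one can compute a rational system $(A,\Sigma)$ such that, for every $N$:

1. If $\operatorname{def}_N(\mathcal S)\le1/(2\lambda)$, then $N$ copies are emergent with margin $\lambda^{-37}$.
2. If $\operatorname{def}_r(\mathcal S)\ge\lambda^{-1/2}$ for all $r\le N$, then $N$ copies are non-emergent.

All singular values of $A$ and $\Sigma$ lie in $[0.8,0.99]$. The ratio $n/m$ depends only on the shape of $\mathcal S$. The computation takes polynomial time when $m=1$.

*Proof.* Take the system above. Mutual information depends only on the row space of a linear map, so let $W$ be orthonormal. Write $WA=LW'$, with $L$ invertible and $W'$ orthonormal. Set
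$$\Pi=W^TW,\quad \Pi'=W'^TW',\quad\Gamma'=W'\Gamma W'^T,\quad E=W'\Pi^\perp W'^T.$$
Then
$$\det(WAW^T)^2=\det(L)^2\det(I-E),\qquad \det(W\Sigma W^T)=\det(L)^2\det\Gamma'.$$
The vector $W'(x_t+\xi_t)$ has covariance $I+\Gamma'$. Its conditional covariance given $Wx_t$ is $E+\Gamma'$. Writing the log-determinants as integrals of inverses, we obtain
$$2k\,\Delta\mathcal J(W)=\int_0^\infty\beta_u(\Pi')\,du+\ln\det(I-E),\tag{3.1}$$
$$2k\,\Delta\mathcal I(W)=\int_0^1\beta_u(\Pi')\,du-\ln\det(I+\Gamma'^{-1}E).\tag{3.2}$$

In case 1, take $\Pi$ from Lemma 3.1(2). It is neither $0$ nor $I$, because $M$ is traceless. The corresponding $W$ is closed, so $\Pi'=\Pi$ and $E=0$. By Lemma 3.2, both integrals are at least $\nu^3nN/4$. Both measures are therefore at least $\nu^3/8\ge\lambda^{-37}$.

In case 2, the identity $\Pi'^\perp A^T\Pi=0$ gives
$$\delta(\Pi')^2\le\|\Pi^\perp\Pi'\|_F^2=\operatorname{tr}E.$$
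Both integrals are thus at most $\nu\operatorname{tr}E$. Since $0\preceq E\preceq I$ and $\Gamma'\preceq2I$, the remaining term in each formula is at most $-\frac13\operatorname{tr}E$. Hence both measures are nonpositive. Lemma 3.3 covers the continuous closed maps. ∎

## 4 Results

We apply Theorem 3.1 in three cases. Each statement holds for every criterion.

Use $-1,0,1$ as colours, with indicator polynomials $f_{\pm1}(t)=(t^2\pm t)/2$ and $f_0(t)=1-t^2$. For a multigraph $\mathsf G$ with $e$ edges, let
$$\operatorname{col}_N(\mathsf G)=\min\frac1{eN}\sum_{uv}\sum_c\|f_c(X_u)f_c(X_v)\|_F^2.$$
The first sum is over edges. The minimum is over complex Hermitian $N\times N$ matrices with $X_v^3=X_v$.

We use the entangled 3-colouring theorem of Culf and Mastel [10, Theorem 4.14 and its corollary for the assignment algebra], with edge probabilities represented by repeated edges.

**Colouring theorem** [10]. There are a constant $\gamma_0>0$ and an algorithm that assigns a multigraph $\mathsf G$ to each Turing machine, as follows. If the machine halts, then $\inf_N\operatorname{col}_N(\mathsf G)=0$. Otherwise $\operatorname{col}_N(\mathsf G)\ge\gamma_0$ for every $N$.

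Complex matrices can be replaced by real ones of twice the size without changing the colouring error.

We also use the following consequence of [12]. There is a rational $c_0>0$ such that, in every dimension, four rational contractions satisfy
$$\sum_{i=1}^4\|[U_i,X]\|_F^2\ge c_0\|X\|_F^2\quad\text{for all real traceless }X.\tag{4.1}$$
Indeed, Hastings shows that two independent Haar unitaries and their inverses give a channel whose second eigenvalue in modulus tends to $\sqrt3/2$. In the finitely many small dimensions, use the clock and shift matrices. Take real and imaginary parts, halve them, and approximate by rationals. Exhaustive search finds suitable $U_i$.

Applied blockwise, (4.1) bounds the distance from a matrix to those that act as the identity on the corresponding tensor factor.

### 4.1 A single system

**Theorem 4.1.** Deciding whether causal emergence occurs for one copy of a rational system is NP-hard.

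*Proof.* Given a graph, take $m=1$. Use the expressions $X_v^3-X_v$ for vertices, and $f_c(X_u)f_c(X_v)$ for edges and colours. If the graph is 3-colourable, then $\operatorname{def}_1=0$.

Otherwise $\operatorname{def}_1$ exceeds an absolute positive constant. To see this, suppose the vertex expressions are small. Each scalar $X_v$ is then close to a colour. Some edge is monochromatic, so one edge expression is close to one. Apply Theorem 3.1 with $N=1$. ∎

### 4.2 A constant gap

**Theorem 4.2.** There are an absolute constant $c>0$ and an algorithm that assigns a rational system $(A,\Sigma)$ to each Turing machine, with all singular values in $[0.8,0.99]$, such that:

1. If the machine halts, some number of copies is emergent with margin $c$.
2. If it does not halt, every number of copies is non-emergent.

In particular, no algorithm approximates $\Delta^*$ within $c/3$.

*Proof.* Take $\mathsf G$ from the colouring theorem. As in classical degree reduction [15], we give each half-edge its own variable.

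Let $q=2e$, and let $v(j)$ be the vertex of half-edge $j$. Let $F$ be the permutation matrix that exchanges the two halves of each edge. Let $g_1,\dots,g_p$ list the group of signed permutation matrices that keep each half-edge at its vertex.

On $\mathbb R^m=\mathbb R^q\otimes\mathbb R^p$, use the constants $F\otimes I$, $I\otimes U_i$ and $C=\sum_lg_l\otimes e_le_l^T$. There is one unknown $X$, and the expressions are
$$X-X^T,\quad X^3-X,\quad[U_i,X],\quad[C,X],\quad f_c(X)Ff_c(X).$$
Their shape is independent of $\mathsf G$. Given real matrices $X_v$, put $I_p\otimes X_{v(j)}$ in the $j$th diagonal block. This shows that $\operatorname{def}_{2N}\le\operatorname{col}_N$.

Conversely, let $X$ minimize the defect, and put $\varrho^2=mN\operatorname{def}_N$. By (4.1), averaging over the factor $\mathbb R^p$ moves $X$ by $O(\varrho)$. The result is a contraction $X_0$ on the other two factors, tensored with $I_p$. Its squared commutator norm with $C$ is
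$$\sum_l\|[g_l,X_0]\|_F^2=2p\,\Big\|X_0-\frac1p\sum_lg_lX_0g_l^T\Big\|_F^2.$$
The group average on the right is block diagonal, and its blocks depend only on the vertex. Replace $X_0$ by this average, symmetrize, and round the eigenvalues to colours. The total change in $X$ is $O(\varrho)$, because
$$\operatorname{dist}(t,\{0,\pm1\})\le2|t^3-t|\qquad(|t|\le1).$$
The expressions are Lipschitz on contractions, so $\operatorname{col}_N=O(\operatorname{def}_N)$ with an absolute constant. Theorem 3.1 now applies with one fixed $\lambda$. ∎

### 4.3 A fixed dimension

Theorem 4.2 leaves room for a separate formula in each dimension. The next theorem excludes this too.

**Theorem 4.3.** There is an integer $n_0$ with the following properties, for rational systems of dimension $n_0$ with all singular values in $[0.8,0.99]$.

1. It is undecidable whether causal emergence occurs for some number of copies.
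2. No algorithm computes $\Delta^*(A,\Sigma)$ to an arbitrary requested accuracy.

*Proof.* Number the half-edges of $\mathsf G$ by $0,\dots,q-1$. Let $\pi_1$ exchange the halves of each edge. Let the cycles of $\pi_2$ be the sets of half-edges at a vertex. Store these permutations in the numbers $\theta_i=\sum_jq^{-2j}\pi_i(j)$.

Take seven unknowns $V,D,J_0,J_1,F_1,F_2,X$, and abbreviate $R=I-VV^T$. Impose
$$D=D^T,\quad VV^TV=V,\quad DV=V(D+I),\quad DR=0,\quad(D-(q-1)I)(I-V^TV)=0,\tag{4.2}$$
$$(I-V)J_0=R,\qquad(I-V/q)J_1=R,\tag{4.3}$$
$$F_i^TF_i=F_iF_i^T=I,\quad[F_i^TDF_i,D]=0,\quad J_1^TF_i^TDF_iJ_1=\theta_iR,\quad F_iJ_0=J_0,\tag{4.4}$$
$$X=X^T=X^3,\quad[D,X]=[F_2,X]=0,\quad f_c(X)F_1f_c(X)=0.\tag{4.5}$$
Write each unknown as $q$ times a contraction, and divide the equations by a large integer. This gives an equation system with $m=1$ whose shape is independent of $\mathsf G$. We claim that
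$$\inf_N\operatorname{def}_N=0\iff\inf_N\operatorname{col}_N(\mathsf G)=0.\tag{4.6}$$

For the implication from right to left, take
$$Ve_j=e_{j+1},\quad De_j=je_j,\quad J_0=\sum_je_je_0^T,\quad J_1=\sum_jq^{-j}e_je_0^T,\quad F_ie_j=e_{\pi_i(j)},$$
where $e_q=0$. Tensor these matrices with the identity and put $X=\bigoplus_jX_{v(j)}$. Only the last equations in (4.5) can fail, and they fail in proportion to the colouring error.

For the converse, pass to a tracial ultraproduct of complex matrix algebras. This von Neumann algebra contains an exact solution, with transposes read as adjoints.

Let $\chi$ be the spectral measure of $D$. By (4.2), $\chi(B)V=V\chi(B-1)$ for Borel sets $B$. Hence
$$\chi(B)=V\chi(B-1)V^*\quad(0\notin B),\qquad\chi(B)=V^*\chi(B+1)V\quad(q-1\notin B).$$
Since $D$ is bounded, iteration confines its spectrum to $\{0,\dots,q-1\}$. Also, $V$ maps each eigenspace unitarily onto the next and annihilates the last. We may therefore use $q\times q$ blocks in which $V$ and $D$ have the forms above. By (4.3), so do $J_0$ and $J_1$.

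By (4.4), $F_i^*DF_i$ is block diagonal. Its blocks $B_j$ have spectrum in $\{0,\dots,q-1\}$ and satisfy
$$\sum_jq^{-2j}\big(B_j-\pi_i(j)I\big)=0.$$
The first nonzero difference would have norm at least one. Relative to its weight, the later terms contribute at most $(q-1)/(q^2-1)<1$. Thus $B_j=\pi_i(j)I$ for all $j$.

It follows that only the blocks $(\pi_i(j),j)$ of $F_i$ can be nonzero. The equation $F_iJ_0=J_0$ makes each of them the identity. Now (4.5) gives $X=\bigoplus_jX_{v(j)}$, where the $X_v$ satisfy the colouring relations exactly.

Lift the elements $I_q\otimes X_v$ to bounded sequences of Hermitian matrices, and round their eigenvalues to colours. The colouring errors tend to zero along the ultrafilter. This proves (4.6).

Finally, apply Theorem 3.1 for each allowed $\lambda$. All the resulting systems have the same dimension $n_0$. If the machine halts, then $\Delta^*\ge\lambda^{-37}$ for every $\lambda$. Otherwise $\Delta^*=0$ for all large $\lambda$. Either algorithm in the statement would let us recognize the non-halting machines by searching over $\lambda$, which is impossible. ∎

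**Example 4.1.** Equations (4.2) alone have an $N\times N$ solution exactly when $q$ divides $N$. By compactness, $\operatorname{def}_r>0$ for $r<q$. Thus, for every $q\ge2$, some system first exhibits causal emergence at exactly $q$ copies. Its dimension does not depend on $q$.

## 5 Discussion

### 5.1 The number of copies

For linear maps and fixed $N$, the inequalities $\Delta\mathcal J>0$ and $\Delta\mathcal I>0$ are semialgebraic. Their solvability is decidable by Tarski's theorem. With Theorem 4.2, this makes the occurrence problem for orthonormal maps equivalent to the halting problem. With Theorem 4.3, it shows that no computable function of $(A,\Sigma)$ bounds the number of copies needed, even in dimension $n_0$.

### 5.2 Where formulas remain valid

Identity (3.1) holds for every system, with $\Gamma=A^{-1}\Sigma A^{-T}$. Eigenvalue interlacing then shows that the singular-value expression of [6] is an upper bound on $\Delta\mathcal J$. For one copy, this bound is positive whenever $\Gamma$ is not scalar. Our non-emergent systems show that it does not determine whether emergence occurs.

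The random walk and heat dissipation examples of [1] belong to a solvable class.

**Proposition 5.1.** Let $n\ge2$ and let $A$ be symmetric positive definite. For every $\Sigma$, the supremum of $\Delta\mathcal J$ over all $N$ and all orthonormal $W$ is attained at $N=k=1$.

*Proof.* Rotate the rows of $W$ so that $W\Sigma W^T$ is diagonal. By Hadamard's inequality for $WAW^T$, some single row does at least as well as $W$. For a unit row on $N$ copies, the two quadratic forms are averages, with common weights, of $v^TAv$ and $v^T\Sigma v$ over unit vectors $v\in\mathbb R^n$. Concavity of the square root bounds the resulting ratio by $\max_v v^TAv/(v^T\Sigma v)^{1/2}$. ∎

### 5.3 Limitations

The constant $c$ is very small and $n_0$ is large. The hard systems are specially constructed, so the theorems say nothing about typical systems.

For $\Delta\mathcal J$ we use orthonormal rows, not the alternative entropy constraint of [1]. The nonlinear statement concerns $\Delta\mathcal I$ and needs exact closure. It does not cover approximately closed nonlinear maps.

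## 6 Conclusion

Coarse-grainings of independent linear Gaussian systems can express arbitrary polynomial equations in matrix contractions. Under every criterion considered here, the occurrence of causal emergence is consequently NP-hard for one copy and undecidable when the number of copies is free. Linearity, stability, good conditioning and exact macro dynamics do not remove this obstruction. A computable exact theory that covers joint coarse-graining of copies must restrict the systems further, as Proposition 5.1 does.

The least dimension in which undecidability appears remains open, as does the case of approximately closed nonlinear maps.

## Appendix A Construction of the parameter matrices

### A.1 Estimates for projections

Let $B,B_i,T$ act on the first tensor factor. For invertible $T$, let $T\cdot P$ be the projection onto $T(\operatorname{ran}P)$. Define
$$\Theta_P(B_1,\dots,B_j)=\operatorname{tr}(PB_1\cdots PB_j)-\operatorname{rk}(P)\,\overline{\operatorname{tr}}(B_1\cdots B_j).$$

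**Lemma A.1.** Let $P,P'$ be projections, and put $\varrho=\|P'-P\|_F$.

1. $\|P^\perp BP\|_F\le2\|B\|d(P)$.
2. $|\operatorname{tr}B(P'-P)|\le\|B\|(4\varrho\,d(P)+\varrho^2)$.
3. $|\Theta_P(B_1,\dots,B_j)|\le4j\,d(P)^2\prod_i\|B_i\|$.
4. $\|T\cdot P-T\cdot P'\|_F\le\|T\|\|T^{-1}\|\varrho$.
5. If $P$ has Frobenius distance $a$ from a unital algebra closed under transposition, it is within $2a$ of a projection in that algebra.

*Proof.* (1) We have $P^\perp BP=P^\perp[B,P]$, and $B$ commutes with trivial projections.

(2) We may symmetrize $B$. With $D=P'-P$, we have $PDP=-PD^2P$ and $P^\perp DP^\perp=P^\perp D^2P^\perp$. The diagonal blocks therefore contribute at most $\|B\|\varrho^2$. Part (1) bounds the other two.

(3) For $j=1$, apply (2) to $B-\overline{\operatorname{tr}}(B)I$, based at a nearest trivial projection. This gives $2\|B\|d(P)^2$. For larger $j$, remove the inner projections one at a time. By (1) and Cauchy–Schwarz, each removal costs at most $4d(P)^2\prod_i\|B_i\|$.

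(4) Use $\|P-P'\|_F^2=\|P^\perp P'\|_F^2+\|P'^\perp P\|_F^2$ together with
$$(T\cdot P)^\perp(T\cdot P')=(T\cdot P)^\perp TP^\perp P'T^{-1}(T\cdot P').$$

(5) Symmetrize the nearest element of the algebra and round its eigenvalues to $0$ or $1$. Rounding produces a nearest projection, so it moves the element by at most $a$. ∎

### A.2 Linear equations on one projection

Let $Q$ have $b\times b$ blocks, each acting on $\mathbb R^m\otimes\mathbb R^N$.

**Lemma A.2.** There are $b=O(1)$ and $O(1)$ equations $\ell_j(Q)=B_j$ with the properties below. Each $\ell_j$ is a linear combination of blocks, with $O(1)$ rational coefficients determined by the shape. Each $B_j$ is a rational $m\times m$ contraction. Put
$$\varrho(Q)^2=\operatorname{tr}(Q-Q^2)+\sum_j\|\ell_j(Q)-B_j\|_F^2.$$
For every $N$, some projection $Q$ has $\varrho(Q)^2=mN\operatorname{def}_N$. Every $0\preceq Q\preceq I$ has $mN\operatorname{def}_N=O(\varrho(Q)^2)$.

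*Proof.* Split $Q$ into four equal corners. Require the lower right corner to be $I/2$, and write the upper right corner as $L/2$. The blocks of $L$ and their transposes are multiples of blocks of $Q$.

Consider all letters, and all initial segments of products occurring in $\mathcal S$. For each such word $w$, reserve a diagonal $2\times2$ array of blocks in $L$, and call its first block $L_w$. Require $L_{C_i}=C_i$ and $L_{X_i^T}=L_{X_i}^T$. Impose each equation $r_j=0$, with its products $w$ replaced by $L_w$.

For each word $w=ua$ with last letter $a$, reserve also a diagonal $4\times4$ array. Require its first two block columns, listed from top to bottom, to be
$$(L_u^T/2,\ I/2,\ *,\ 0),\qquad(L_a/2,\ -L_w/2,\ 0,\ *),$$
and require these columns of $L$ to vanish outside the array. The starred entries are free. The matrix inner product of the two columns is $(L_uL_a-L_w)/4$.

Given contractions $X_i$, let $L_w$ be the value of $w$. Every contraction is a corner of an orthogonal matrix of twice its size. The starred entries can be chosen to make the two displayed columns isometries, and these columns are orthogonal to each other. Hence all arrays can be completed to orthogonal matrices. Let $L$ be their direct sum. Then
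$$Q=\frac12\begin{pmatrix}I&L\\L^T&I\end{pmatrix}$$
is a projection whose only residuals are the $r_j$.

Conversely, let $0\preceq Q\preceq I$. Then $L$ is a contraction, being a corner of $2Q-I$. The lower right corner of $Q-Q^2$ gives $\|L^TL-I\|_F=O(\varrho)$. The column equations then give $\|L_uL_a-L_w\|_F=O(\varrho)$. These errors add along a product of contractions. The choice $X_i=L_{X_i}$ therefore has residuals $O(\varrho)$. ∎

### A.3 A penalty that vanishes on trivial projections

We now ask $Q$ to solve the equations only between two nested projections. Let $P=Y\oplus Z\oplus Q$ be a projection, with $Y$ and $Z$ acting on $\mathbb R^m\otimes\mathbb R^N$. When combined with $Q$, they stand for $I_b\otimes Y$ and $I_b\otimes Z$. With $U_i$ from (4.1) in dimension $m$, put
$$\begin{aligned}p(P)={}&\|Z^\perp Y\|_F^2+\|Q^\perp Y\|_F^2+\|Z^\perp Q\|_F^2+\sum_j\|\ell_j(Q-Y)-B_j(Z-Y)\|_F^2\\&+\sum_i\big(\|[U_i,Y]\|_F^2+\|[U_i,Z]\|_F^2\big).\end{aligned}$$

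**Lemma A.3.** If $0<\gamma\le1$ and $\operatorname{def}_r\ge\gamma$ for all $r\le N$, then $d(P)^2=O(p(P)/\gamma)$.

*Proof.* Both $d$ and $\sqrt p$ are $O(1)$-Lipschitz, so we may move $P$ by $O(\sqrt p)$. By (4.1) and Lemma A.1(5), we may thus assume that $Y$ and $Z$ are trivial.

Let $R=I_m\otimes R_0$ project onto $\operatorname{ran}Z\cap\ker Y$, and let $r=\operatorname{rk}R_0$. Since $\operatorname{rk}(Z-R)\le\operatorname{rk}Y$,
$$\|Z-R-Y\|_F^2\le2\operatorname{tr}Y-2\operatorname{tr}(ZY)=2\|Z^\perp Y\|_F^2.$$
We may therefore also assume that $Z=Y+R$.

Decompose the identity as $Y+R+Z^\perp$. The second and third terms of $p$ give
$$\|Q-Y-RQR\|_F=O(\sqrt p).$$
Comparing $P$ with $I\otimes Y$, we obtain $d(P)^2=O(mr+p)$.

If $r\ge1$, compress $Q$ to the range of $R$ and call the result $Q_R$. Then
$$\operatorname{tr}(Q_R-Q_R^2)=\|R^\perp QR\|_F^2=O(p).$$
Since $R$ commutes with $B_j$, the matrix $\ell_j(Q_R)-B_j$ is the compression of the corresponding residual in $p$. Lemma A.2 gives $mr\gamma=O(p)$, which completes the proof. ∎

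Define $g(P)=\operatorname{tr}(Z-Y)-\lambda p(P)$. Note that $g(I)=0$. We call the hypotheses of Lemma 3.1(2) and (3) the *positive* and *negative* cases.

In the positive case, take $Y=0$, $Z=I$ and $Q$ from Lemma A.2. This gives $g(P)\ge mN/2$.

In the negative case, Lemma A.1(3) gives $\operatorname{tr}(Z-Y)\le4d(P)^2$, and Lemma A.3 gives $\lambda p(P)\ge5d(P)^2$. Hence $g(P)\le-d(P)^2$ for every $P$.

### A.4 Reduction to pair terms

Each term of $g$ is a multiple of $\operatorname{tr}(FPF'P)$ for constant rational matrices $F,F'$. Linear terms are included by taking $F'=I$. Moreover,
$$4\operatorname{tr}(FPF'P)=\|P(F^T+F')P\|_F^2-\|P(F^T-F')P\|_F^2.$$
Consequently $g(P)=\sum_{t=1}^\tau\alpha_t\|PK_tP\|_F^2$, with $\|K_t\|=O(1)$ and $\alpha_t=O(\lambda)$. The number $\tau=O(1)$ depends only on the shape.

Take $2\tau+1$ projections $P_i=Y_i\oplus Z_i\oplus Q_i$, for $0\le i\le2\tau$. From now on $P=\bigoplus_iP_i$ and $n=(2\tau+1)(b+2)m$. Define
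$$h(P)=\sum_t\alpha_t\|P_{2t-1}K_tP_{2t}\|_F^2-\lambda^3\varrho^2,\qquad\varrho^2=\sum_i\|P_i-P_0\|_F^2.$$
Then $h(I)=0$. In the positive case, taking all $P_i$ equal gives
$$h(P)\ge mN/2\ge nN/\lambda.\tag{A.1}$$

In the negative case, write $\|P_iK_tP_j\|_F^2=\operatorname{tr}(K_t^TK_tP_j)-\|P_i^\perp K_tP_j\|_F^2$. By Lemma A.1(1) and (2), replacing both projections by $P_0$ changes this quantity by $O(\varrho\,d(P_0)+\varrho^2)$. Therefore
$$\begin{aligned}h(P)&\le-d(P_0)^2+O(\lambda)\big(\varrho\,d(P_0)+\varrho^2\big)-\lambda^3\varrho^2\\&\le-\tfrac12\big(d(P_0)^2+\varrho^2\big)\le-d(P)^2/\lambda.\end{aligned}\tag{A.2}$$

Let $K$ be the symmetric block matrix with $K_{0i}=I$ for $i\ge1$, with $K_{2t-1,2t}=K_t$, and with all other blocks on or above the diagonal equal to zero. Expanding $\varrho^2$ gives
$$h(P)=\sum_i\sigma_{ii}\operatorname{tr}P_i+\sum_{i\ne j}\sigma_{ij}\|P_iK_{ij}P_j\|_F^2,$$
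with rational scalars $\sigma_{ij}=\sigma_{ji}=O(\lambda^3)$.

### A.5 Proof of Lemma 3.1

Let $\Lambda$ be scalar on each of the $3(2\tau+1)$ summands that carry the $Y_i,Z_i,Q_i$. Choose its values in $[0.92,0.98]$ as distinct odd primes divided by a common power of two. By the prime number theorem, that power can be $O(1)$. The projections of A.4 are exactly the projections that commute with $\Lambda$.

Put $\epsilon=\lambda^{-5}$, $T=I+\epsilon K/2$ and $G=T^2$. Define $H$ by its blocks:
$$H_{ii}=\epsilon^2\sigma_{ii}G_{ii},\qquad H_{ij}=-\sigma_{ij}G_{ij}\quad(i\ne j).$$
Finally, set
$$A=T^{-1}\Lambda T,\qquad M=T^{-1}HT^{-1}-\overline{\operatorname{tr}}(G^{-1}H)\,I.$$
Since $\|T-I\|=O(\epsilon)$ and $\|H\|=O(\lambda^3\epsilon)$, the norm bounds hold. All steps are rational, and they take polynomial time when $m=1$.

*Part 1.* Each block of $T\Gamma T$ is a nonzero scalar multiple of the same block of $G$, and the scalars are symmetric in the two indices. A product of two eigenvalues of $\Lambda$ determines the unordered pair. Polynomial interpolation therefore expresses $G$ as a linear combination of the matrices $\Lambda^jT\Gamma T\Lambda^j$. Multiply by $T^{-1}$ on both sides.

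*Part 2.* For $P$ commuting with $\Lambda$, we have $T\cdot P=TP(PGP)^{-1}PT$, with the inverse taken on $\operatorname{ran}P$. Hence
$$\operatorname{tr}\big(M(T\cdot P)\big)=\sum_{j\ge0}(-1)^j\Theta_P(H,\underbrace{G-I,\dots,G-I}_{j}).$$
Only the diagonal blocks of $H$ contribute when $j=0$. For $j=1$, use $G-I=\epsilon K+O(\epsilon^2)$ and $H=-\epsilon(\sigma_{ij}K_{ij})+O(\lambda^3\epsilon^2)$.

The terms of order $\epsilon^2$ sum to $\epsilon^2\big(h(P)-\frac{\operatorname{rk}P}{nN}h(I)\big)=\epsilon^2h(P)$. Lemma A.1(3) bounds all other terms by $O(\lambda^3\epsilon^3d(P)^2)$. Thus
$$\operatorname{tr}\big(M(T\cdot P)\big)=\lambda^{-10}\big(h(P)+O(\lambda^{-2})d(P)^2\big).\tag{A.3}$$
The range of $T\cdot P$ is invariant under $A^T=T\Lambda T^{-1}$. Part 2 follows from (A.1) and $d(P)^2\le nN$.

*Part 3.* Given $\Pi$, put $\delta=\delta(\Pi)$ and $P'=T^{-1}\cdot\Pi$. Then
$$P'^\perp\Lambda P'=P'^\perp T^{-1}(\Pi^\perp A^T\Pi)TP',$$
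so $\|[\Lambda,P']\|_F=O(\delta)$. The reciprocals of the eigenvalue gaps of $\Lambda$ are $O(1)$. Lemma A.1(5) and (4) therefore give a projection $P$ commuting with $\Lambda$ such that $\|\Pi-T\cdot P\|_F=O(\delta)$.

Since $T$ fixes trivial projections, $d(T\cdot P)\le2d(P)$. By (A.2), (A.3) and Lemma A.1(2),
$$\operatorname{tr}(M\Pi)\le-\tfrac12\lambda^{-11}d(P)^2+O(\delta\,d(P)+\delta^2)\le-\tfrac14\lambda^{-11}d(P)^2+O(\lambda^{11})\delta^2.$$
Together with $d(\Pi)\le2d(P)+O(\delta)$, this proves part 3. ∎

## Appendix B Nonlinear coarse-grainings

Fix a continuous closed map $\phi:\mathbb R^{nN}\to\mathbb R^k$. We attach to it a subspace at each point. We then show that $\phi$ loses information unless these subspaces are nearly constant and nearly invariant.

### B.1 The subspaces of a closed coarse-graining

**Lemma B.1.** There are subspaces $\mathcal H_w\subset\mathbb R^{nN}$, of one dimension $k_0\le k$ for almost every $w$, and a linear space $\mathcal L$ of symmetric matrices containing $I$, $AA^T$ and $\Gamma$, such that:

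1. $\mathcal H_w=A^T\mathcal H_{Aw}$.
2. Let $S\in\mathcal L$ with $0\prec S\preceq3I$, and let $\xi\sim\mathcal N(0,S)$. Every square-integrable real function $F$ of $\phi(A(w+\xi))$ satisfies $S^{-1}\mathbb E[F\xi]\in\mathcal H_w$.

*Proof.* The stationary covariance is $\Omega=\sum_{j\ge1}A^j\Gamma(A^T)^j\succeq4I$. Let $\mathcal V$ be the space of functions of $\phi$ in $L^2(\mathcal N(0,\Omega))$. Closure makes $\mathcal V$ invariant under $\mathcal Pf(x)=\mathbb Ef(Ax+\varepsilon)$.

Temporarily use coordinates in which $\Omega=I$, and let $\Delta$ denote the Laplacian. On polynomials,
$$\mathcal Pf=e^{-\Delta/2}\big[(e^{\Delta/2}f)\circ A\big].\tag{B.1}$$
Thus $\mathcal P$ preserves each space of Hermite polynomials of fixed total degree $j$. Its norm there is at most $\|A\|^j$, and $\|A\|<1$, so $\mathcal P$ is compact.

Its eigenvalues in degree $j$ are products of $j$ eigenvalues of $A$. By Lemma 3.1(1), different degrees have disjoint spectra. The orthogonal projection onto degree $j$ is therefore a Riesz projection of $\mathcal P$. A compact operator has a connected resolvent set, so its resolvents and Riesz projections preserve every closed invariant subspace.

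It follows that the algebra $\mathcal A$ of polynomials in $\mathcal V$ is dense in $\mathcal V$. It also follows that the conditional expectation $\mathcal E$ given $\phi$ preserves Hermite degree. In particular, $\mathcal E$ commutes with $L=\Delta-x\cdot\nabla$ on polynomials. Since $2\nabla f\cdot\nabla g=L(fg)-fLg-gLf$,
$$\mathcal E(\nabla f\cdot\nabla g)=\nabla f\cdot\nabla\mathcal Eg\qquad(f\in\mathcal A,\ g\text{ a polynomial}).$$
Write $\mathcal E|x|^2=x^TRx+\text{const}$, with $R$ symmetric. Then $\mathcal E(x\cdot\nabla f)=Rx\cdot\nabla f$ for $f\in\mathcal A$.

Take $f=e^{-\Delta/2}p\in\mathcal A$, with $p$ homogeneous of degree $j$. Such elements span $\mathcal A$. We have $x\cdot\nabla f=jf+\Delta f$, so comparison of the highest degrees gives $Rx\cdot\nabla p=jp$.

The choice $p=x^TRx$ shows that $R^2=R$. For general $p$, the same identity then says that $p$, and hence $f$, depends only on $Rx$. Consequently $x\cdot\nabla f=Rx\cdot\nabla f\in\mathcal A$, and so $\Delta\mathcal A\subset\mathcal A$.

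By (B.1), composition with $A$ also preserves $\mathcal A$. Both this map and $\mathcal P$ are injective and preserve degree, so both are bijections of $\mathcal A$.

Return to the original coordinates. Let $\mathcal L$ consist of the symmetric $S$ for which $\Delta_S=\sum_{a,b}S_{ab}\partial_a\partial_b$ preserves $\mathcal A$. It contains $\Omega$, and it is invariant under $S\mapsto ASA^T$ and the inverse map. Hence it contains $\Gamma=A^{-1}\Omega A^{-T}-\Omega$. By Lemma 3.1(1), it contains $I$ and $AA^T$.

Define $\mathcal H_w=\{\nabla f(w):f\in\mathcal A\}$. Its dimension has a constant value $k_0$ outside a proper algebraic set. Property 1 is the chain rule.

Every element of $\mathcal A=\mathcal P\mathcal A$ is constant on the fibres of $\phi$, by closure. If $k+1$ elements had independent gradients at a point, then $\phi$ would be injective on a small $(k+1)$-dimensional disc. This contradicts invariance of domain, so $k_0\le k$.

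For $F=f(A(w+\xi))$ with $f\in\mathcal A$, the vector in property 2 is the gradient at $w$ of $e^{\Delta_S/2}(f\circ A)\in\mathcal A$. Since $ASA^T\prec\Omega$, this vector depends continuously on $f\in\mathcal V$. Property 2 follows for bounded functions by density, and in general by truncation. ∎

### B.2 Proof of Lemma 3.3

Let $x\sim\mathcal N(0,I)$, let $z=x+\xi$ with independent $\xi\sim\mathcal N(0,\Gamma)$, and put $y=\phi(Az)$. Let $\Pi_w$ be the projection onto $\mathcal H_w$.

*An integral formula.* Observe $x$ through an independent Gaussian channel with signal-to-noise ratio $r=1/u-1$, where $0<u<1$. The posterior mean $\mu$ has law $\mathcal N(0,vI)$, with $v=1-u$. Given the observation, $z\sim\mathcal N(\mu,S)$, with $S=\Gamma+uI$. Put
$$F=\mathbb E[S^{-1}(z-\mu)\mid\mu,y],\qquad J=\mathbb E[FF^T\mid\mu].$$
Knowledge of $y$ changes the estimate of $x$ by $uF$. It therefore reduces the mean square error by $u^2\,\mathbb E\operatorname{tr}J$.

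The I-MMSE identity [14] says that the derivative in $r$ of the channel information is half the minimum mean square error. Apply it with and without conditioning on $y$, and subtract. The difference is the information between $y$ and the observation. This tends to $I(x;y)$ as $r\to\infty$, by data processing and lower semicontinuity. Hence
$$I(x;y)=\frac12\int_0^1\mathbb E\operatorname{tr}J\,du,\qquad I(x;z)=\frac{nN}2\int_0^1\overline{\operatorname{tr}}\,S^{-1}\,du.\tag{B.2}$$

*The local loss.* Fix $u$ and $\mu$. The regression residual $Z=F-J(z-\mu)$ has covariance $J-JSJ\succeq0$. By Lemma B.1(2), the rows of $J$ lie in $\mathcal H_\mu$.

Write $\Pi_\mu=W^TW$ with $WW^T=I_{k_0}$, and put $S_0=WSW^T$. These two facts give
$$J=W^TS_0^{-1/2}DS_0^{-1/2}W,\qquad0\preceq D\preceq I_{k_0}.$$
Put $\ell(\mu)=\operatorname{tr}(I-D)$. Since $\frac12I\preceq S\preceq3I$,
$$\operatorname{tr}J\le\operatorname{tr}S_0^{-1}-\tfrac13\ell(\mu),\tag{B.3}$$
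$$\mathbb E[|Z|^2\mid\mu]+\|J-W^TS_0^{-1}W\|_F^2=O(\ell(\mu)).\tag{B.4}$$

*A small loss makes the subspaces nearly constant.* Let $S_1\in\mathcal L$ satisfy $0\preceq S_1\preceq I/2$, and put $S_2=S-S_1$. Split the noise as $w=\mu+\xi_1$ and $z=w+\xi_2$, with independent $\xi_i\sim\mathcal N(0,S_i)$. By Lemma B.1(2), the rows of
$$\mathbb E[F\xi_2^T\mid\mu,w]S_2^{-1}=J+\mathbb E[Z\xi_2^T\mid\mu,w]S_2^{-1}$$
lie in $\mathcal H_w$. Bessel's inequality gives
$$\|J\Pi_w^\perp\|_F^2\le\|S_2^{-1}\|\,\mathbb E[|Z|^2\mid\mu,w].$$
The projections $\Pi_\mu$ and $\Pi_w$ almost surely have equal rank. With $\bar\ell=\mathbb E\ell(\mu)$, estimate (B.4) now yields
$$\mathbb E\|\Pi_\mu-\Pi_w\|_F^2=2\,\mathbb E\|\Pi_\mu\Pi_w^\perp\|_F^2=O(\bar\ell).\tag{B.5}$$

First take $S_1=I/2$. The Gaussian vectors $\mu$ and $w$ then have squared maximal correlation $v/(v+1/2)\le2/3$. Hence $\operatorname{Var}f(\mu)\le3\,\mathbb E(f(\mu)-g(w))^2$ for all square-integrable $f,g$. Applying this entrywise, with $\bar\Pi=\mathbb E\Pi_\mu$, gives $\mathbb E\|\Pi_\mu-\bar\Pi\|_F^2=O(\bar\ell)$. By (B.5), for every allowed $S_1$,
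$$\mathbb E\|\Pi_w-\bar\Pi\|_F^2=O(\bar\ell)\quad\text{when }w\sim\mathcal N(0,vI+S_1).\tag{B.6}$$

*Nearly constant subspaces are nearly invariant.* Take $w\sim\mathcal N(0,(v+\frac14)I)$. Since $0.81I\preceq AA^T\preceq I$, the matrix $(v+\frac14)AA^T-vI\in\mathcal L$ lies between $0$ and $I/4$. Thus (B.6) applies to both $w$ and $Aw$.

Lemma B.1(1) says that $\Pi_w^\perp A^T\Pi_{Aw}=0$. Therefore
$$\delta(\Pi_\mu)\le\|\Pi_\mu-\Pi_w\|_F+\|\Pi_\mu-\Pi_{Aw}\|_F,$$
and so $\mathbb E\,\delta(\Pi_\mu)^2=O(\bar\ell)$.

*Conclusion.* By (B.3) and Lemma 3.2,
$$\mathbb E\operatorname{tr}J-k_0\,\overline{\operatorname{tr}}\,S^{-1}\le\mathbb E\beta_u(\Pi_\mu)-\tfrac13\bar\ell\le\big(O(\nu)-\tfrac13\big)\bar\ell\le0.$$
Integrating with (B.2) gives
$$I(\phi(x);y)\le I(x;y)\le\frac{k_0}{nN}I(x;z)\le\frac{k}{nN}I(x;Az).$$
This is $\Delta\mathcal I(\phi)\le0$. ∎
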